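\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Congest}{\textsc{Congest}}
\newcommand{\Local}{\textsc{Local}}
\newcommand{\Reduce}{\textsc{Reduce}}
\newcommand{\view}{\operatorname{view}}

\title{Symmetry Breaking in Small-Diameter Networks:\\
Near-Logarithmic Quantum Lower Bounds for MIS\\
and a Fast Algorithm at Diameter Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the round complexity of the Maximal Independent Set (MIS) problem. Luby's algorithm takes $O(\log n)$ rounds in the \Congest{} model, and Khoury and Schild (2026) showed that classical algorithms need $\Omega(\log n/\log\log n)$ rounds even in the \Local{} model. They left open whether the same holds for quantum algorithms. Their bound also says nothing about networks of constant diameter, where \Local{} algorithms finish in constant time but where, as Pai et al.\ (2017) observed, it is unclear what small messages can achieve. We therefore ask: can quantum communication, or a small diameter, give a polynomial speedup over Luby's algorithm? We obtain the following answers.
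\begin{itemize}
\item \emph{Lower Bounds:} Computing an MIS with constant success probability takes $\Omega(\log n/\log\log n)$ rounds in the quantum \Local{} model with shared entanglement, and more generally in the non-signaling model. In the quantum \Congest{} model the same bound holds on graphs of diameter at most three, even with $n^{1-\varepsilon}$ qubits per message, for any fixed $\varepsilon>0$. Both bounds are optimal up to a factor $O(\log\log n)$.
\item \emph{Upper Bound:} On graphs of diameter at most two, a classical randomized \Congest{} algorithm computes an MIS in $O(\sqrt{\log n}\,(\log\log n)^2)$ rounds with high probability.
\end{itemize}
Thus quantum communication gives no polynomial speedup in the worst case, and a bound on the diameter gives one exactly when that bound is at most two.
\end{abstract}

\section{Introduction}

A \emph{maximal independent set (MIS)} is a set of pairwise non-adjacent nodes that contains a neighbor of every other node. Finding one is the standard example of local symmetry breaking. The algorithms of Luby~\cite{Luby} and Alon, Babai, and Itai~\cite{ABI} do so in $O(\log n)$ rounds with high probability (whp),\footnote{That is, with probability at least $1-1/n$. All logarithms have base 2.} using the small messages of the \Congest{} model. After forty years, this is still the best bound in terms of $n$.

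Kuhn, Moscibroda, and Wattenhofer~\cite{KMW} proved a lower bound of $\Omega(\sqrt{\log n/\log\log n})$ rounds in the \Local{} model, where messages are unbounded. Khoury and Schild raised it to $\Omega(\sqrt{\log n})$~\cite{KS25} and recently to $\Omega(\log n/\log\log n)$~\cite{KS26}. This nearly settles the classical worst case. However, it leaves two ways in which Luby's algorithm might still be far from optimal.

The first is \emph{quantum communication}. The proofs of Khoury and Schild use round elimination. They rely on the outputs of two nodes being independent once their common information is fixed, which entanglement does not respect. The strongest bound we know to apply to quantum algorithms is that of~\cite{KMW}, and the resulting quadratic gap is posed as an open problem in~\cite[Problem 2]{KS26}.

The second is \emph{small diameter}. In a network of constant diameter, a \Local{} algorithm collects the whole graph in $O(1)$ rounds, so no \Local{} lower bound applies. Pai, Pandurangan, Pemmaraju, Riaz, and Robinson~\cite{PPPRR} pointed out that no \Congest{} technique for symmetry breaking seemed able to exploit a small diameter. They also asked for MIS lower bounds in \Congest{} that exceed those in \Local{}.

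This paper addresses both possibilities: \emph{can quantum communication, or a small diameter, reduce the complexity of MIS to $O(\log^{1-\varepsilon} n)$ rounds?} Our results fall into two groups.

\medskip\noindent
\textbf{1.} \emph{Lower bounds:} (cf.\ Section~\ref{sec:lower}) Our main result is that MIS has locality $\Omega(\log n/\log\log n)$ in the \emph{non-signaling} model, for any constant success probability (Theorem~\ref{thm:ns}). This model assumes only that information travels at most one hop per round. In particular, the bound holds for quantum \Local{} algorithms with shared entanglement. The argument is elementary, and it also gives a short new proof of the classical theorem of~\cite{KS26}.

We then turn to graphs of diameter at most three. There, quantum algorithms with $B$ qubits per message and constant success probability need
\[
\Omega\!\left(\frac{\log(n/B)}{\log\log(n/B)}\right)
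\]
rounds (Theorem~\ref{thm:three}). So on this class of graphs MIS takes $O(1)$ rounds in \Local{} and $\log^{1-o(1)}n$ rounds in \Congest{}, classical or quantum.

\medskip\noindent
\textbf{2.} \emph{Upper bound:} (cf.\ Section~\ref{sec:upper}) The number three cannot be lowered. On graphs of diameter at most two, we compute an MIS in $O(\sqrt{\log n}\,(\log\log n)^2)$ rounds whp in the classical \Congest{} model (Theorem~\ref{thm:two}).

\medskip
Sections~\ref{sec:upper} and~\ref{sec:lower} use separate notation and can be read in either order.

\subsection{Distributed Computing Model}

The network is an undirected $n$-node graph $G$. Nodes have distinct $O(\log n)$-bit identifiers and communicate in synchronous rounds. Local computation is free. In each round a node may send a different message to each neighbor. A message is one \emph{word} of $O(\log n)$ bits in \Congest{} and is unbounded in \Local{}. At the end, each node outputs whether it is in the set. Nodes know $n$ and the identifiers of their neighbors. This only strengthens the lower bounds, and at diameter two both can be learned in $O(1)$ rounds.

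In the quantum models, messages consist of qubits. The nodes may start with any entangled state that does not depend on the edges of $G$. Outputs are classical.

The non-signaling model~\cite{GKM,AF} describes output distributions rather than algorithms. An \emph{outcome} assigns to every graph on node set $[n]$ a distribution over subsets of $[n]$. The \emph{radius-$T$ view} of a node set $X$ consists of the nodes within distance $T$ of $X$ and all edges incident on them. An outcome has \emph{locality $T$} if, for every $X$, the joint distribution of the outputs on $X$ depends only on the radius-$T$ view of $X$. Every $T$-round quantum \Local{} algorithm yields an outcome of locality $T$~\cite{GKM}.

\subsection{Related Work}

For deterministic classical algorithms, an $\Omega(\log n/\log\log n)$ bound was proved by Balliu et al.~\cite{BBHORS}, also by round elimination. Gavoille, Kosowski, and Markiewicz~\cite{GKM} observed that indistinguishability arguments, such as that of~\cite{KMW}, extend to quantum algorithms. From Khoury and Schild~\cite{KS26} we take the idea of placing large vertex sets on a high-girth skeleton of polylogarithmic degree. They join cliques by independent random bipartite graphs, whereas our edges encode a planted solution. Hiding the part of a graph that every MIS must use among decoys is a theme of~\cite{KMW} and of the communication lower bound of Assadi, Kol, and Zhang~\cite{AKZ}. Tying parallel copies of a graph together by a few shortcut edges goes back to Peleg and Rubinovich~\cite{PR}.

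Thresholds at small diameter are known for global problems. Lotker, Patt-Shamir, and Peleg~\cite{LPP} showed that minimum spanning tree takes $O(\log n)$ rounds at diameter two and polynomially many rounds at diameter three. Chatterjee, Pandurangan, and Robinson~\cite{CPR} studied the message complexity of leader election at diameter two.

With all-to-all communication, MIS takes $O(\log\log n)$ rounds in the congested clique~\cite{GGKMR} and $\widetilde O(\sqrt{\log n})$ rounds in low-memory massively parallel computation~\cite{GU}. A diameter-two network may have very few edges, and it offers the routing guarantees of neither model. Our algorithm builds on Ghaffari's marking process~\cite{G16}, its sparsification by stalling~\cite{G17,GU}, and graph exponentiation~\cite{LW}. It finishes with the following result.

\begin{theorem}[Ghaffari, Grunau, and Rozho\v{n} {\cite[Corollary 1.5]{GGR}}]\label{thm:ggr}
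In graphs of maximum degree $\Delta$, an MIS can be computed in $O(\log\Delta\cdot\log\log n+(\log\log n)^6)$ \Congest{} rounds whp.
\end{theorem}

\subsection{Technical Overview}

\subsubsection{Upper Bound}

At diameter two, every node can send one word to a destination of its choice in two rounds, provided the destinations are distinct. This lets us run about $n/S^2$ virtual machines, each exchanging $S$ words per round. We cap the marking probabilities so that few nodes act in the next $R$ steps, give each of them a machine, and simulate the $R$ steps in $O(\log R)$ rounds.

The main obstacle is getting the input to the machines, since a node can send only one word at a time. A node with many lightly loaded neighbors can use them as helpers. For the remaining nodes we change the process, so that they can work out their behavior without a machine.

\subsubsection{Lower Bounds}

We construct a random graph in which \emph{every} MIS reveals many secrets. Each site of a high-girth skeleton has a secret string of $L$ symbols, and it has one vertex for every possible string. We call the vertex for the secret \emph{special}. All other vertices are covered by a small number of large cliques. An independent set therefore contains few of them, too few to dominate many special vertices. Special vertices are rarely adjacent, so most of them belong to every MIS.

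The edges disclose the $i$th symbol of a secret only to someone who already knows the $(i-1)$st symbols at the neighboring sites. As a result, the last symbol is exactly independent of everything visible within $L-2$ rounds. Symbols have $O(\log L)$ bits and the skeleton has degree $L^{O(1)}$, so the graph has $L^{O(L)}$ vertices.

To reach diameter three, we place many independent copies on one skeleton, add a hub for each site, and join the hubs in a clique. The edges between hubs carry too few qubits to disclose the secrets of a typical copy.

\section{A Time-Efficient MIS Algorithm for Diameter Two}\label{sec:upper}

Throughout this section $G$ has diameter at most two, $n$ is sufficiently large, and $\lambda=\log n$.

\subsection{The Algorithm}

Algorithm~\ref{alg:mis} grows an independent set $I$. A node is \emph{undecided} if neither it nor any of its neighbors is in $I$. Each iteration of the outer loop lowers the degrees in the undecided subgraph from below $2^{2x}$ to below $2^x$.

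\begin{algorithm}[h]
\caption{\textsc{DiameterTwoMIS}$(G)$}\label{alg:mis}
$I\gets\emptyset$; $x\gets\lceil\lambda/2\rceil$\;
\While{$x\ge\sqrt\lambda$}{
  \For{each $z$ in $100x,200x,400x,\dots$ that is below $\lambda$, and finally for $z=\lambda$}{
    $U\gets$ the undecided nodes with at least $2^x$ undecided neighbors, together with those neighbors\;
    $\Reduce(U,x,z)$\;
  }
  $x\gets\lceil x/2\rceil$\;
}
Extend $I$ by applying Theorem~\ref{thm:ggr} to the undecided subgraph\;
\end{algorithm}

We say that a call $\Reduce(U,x,z)$ is \emph{admissible} if $\sqrt\lambda\le x\le z\le\lambda$, all degrees in $G[U]$ are below $2^{2x}$, and
\begin{equation}\label{eq:adm}
|U|\,2^{-x/2}\le n\,2^{-z/200}.
\end{equation}
The procedure uses the parameters
\[
R=\lfloor\sqrt z/200\rfloor,\qquad \Lambda=2^{4R},\qquad K=\lceil20\lambda\rceil,\qquad \gamma=4^{-10},\qquad g=\lceil3z/\gamma\rceil .
\]
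It consists of $J=\lceil24g/R\rceil$ \emph{phases} of $R$ \emph{steps} each. In its description and analysis, adjacency refers to $G[U]$.

Initially every $v\in U$ is \emph{active} and has $p(v)=2^{-x}$. The \emph{mass} of a set of nodes is the sum of their $p$-values, and $d(v)$ is the mass of the active neighbors of $v$. At the start of a phase, each active node $v$ sets $p_0(v)=p(v)$ and takes one of three roles for the whole phase. It is
\begin{itemize}
\item \emph{stalled} if $d(v)>2^R+1$;
\item \emph{sparse} if it is not stalled and has fewer than $\Lambda^3$ non-stalled active neighbors;
\item \emph{dense} otherwise.
\end{itemize}
Each step proceeds as follows.
\begin{enumerate}
\item Every sparse or dense node $v$ draws $K+1$ \emph{coins}, independent and uniform in $[0,1]$. A coin is \emph{live} if it is at most $2^Rp_0(v)$. It \emph{succeeds} if $v$ is active and the coin is at most $p(v)$. The node is \emph{marked} if its first coin succeeds. Every other successful coin is a \emph{beep}. A sparse node is \emph{blocked} if a neighbor drew a live coin in an earlier step of this phase.
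\item A marked dense node joins $I$ if no neighbor is marked. A marked sparse node joins $I$ if it is not blocked and no neighbor drew a live coin in this step.
\item Let $\hat d(v)$ be the mass of the stalled neighbors of $v$. If $v$ is dense, add $1/K$ for each beep of a neighbor. If $v$ is stalled or blocked, or if $\hat d(v)>4$, then $p(v)$ is halved. Otherwise $p(v)$ becomes $\min\{2p(v),2^{-x}\}$.
\item Nodes that joined $I$ become inactive, as do their dense neighbors. Their other neighbors become inactive at the end of the phase.
\end{enumerate}
Every successful coin is live, so these rules keep $I$ independent.

In an admissible call we have $x\ge200R$ and $R=\Omega(\lambda^{1/4})$. The expected number of live coins of a node $v$ in a phase is therefore at most
\begin{equation}\label{eq:live}
R(K+1)2^Rp_0(v)\le4^Rp_0(v)\le2^{-x/2}.
\end{equation}
Consequently, the probability that a given sparse node has a neighbor with a live coin in the phase is at most
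\begin{equation}\label{eq:block}
\Lambda^32^{-x/2}\le2^{-2R}.
\end{equation}

\subsection{Analysis of Procedure \Reduce}

Fix an admissible call. We first check that the estimates $\hat d(v)$ are accurate.

\begin{lemma}\label{lem:est}
Whp, in every step and for every non-stalled active node $v$, $d(v)\le2$ implies $\hat d(v)\le4$, and $d(v)>8$ implies $\hat d(v)>4$.
\end{lemma}
\begin{proof}
For sparse $v$ we have $0\le d(v)-\hat d(v)\le\Lambda^32^{-x}\le1$. For dense $v$, let $s$ be the mass of its stalled neighbors. We may assume $s\le4$. If $d(v)\le2$, the number of beeps at its neighbors has mean at most $K(4-s)/2$. If $d(v)>8$, it has mean at least $K(8-s)$. In either case Theorem~\ref{thm:chernoff} shows that it falls on the wrong side of $K(4-s)$ with probability at most $e^{-K/3}$. A union bound over all nodes and the $O(\lambda)$ steps completes the proof.
\end{proof}

A node $u$ is \emph{light} in a step if it is active, is neither stalled nor blocked, and has $d(u)\le8$. A step is \emph{golden} for $v$ if the light neighbors of $v$ have mass at least $1/4$. A \emph{survivor} is a node that is still active at the end of the call. A survivor is \emph{unlucky} if it has more than $g$ golden steps or is blocked in more than $g$ steps. Otherwise it is \emph{lucky}.

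\begin{lemma}\label{lem:lucky}
Suppose that the conclusion of Lemma~\ref{lem:est} holds. Then every survivor with at least $2^x$ surviving neighbors is unlucky or has an unlucky neighbor.
\end{lemma}
\begin{proof}
Let $v$ be a lucky survivor, and consider the potential
\[
\varphi=1+\log\max\{d(v)-1,\,1/2\}\ge0 .
\]
Initially $\varphi\le x+1\le g$. In any step $d(v)$ at most doubles, so $\varphi$ grows by at most 2. Active nodes that are not light halve their $p$-values, so after a non-golden step the new value of $d(v)$ is at most $(d(v)+1)/2$. Such a step never increases $\varphi$, and it decreases $\varphi$ by at least 1 if $d(v)>2$. Deactivations do not increase $\varphi$ either. Hence the decreases of $\varphi$ sum to at most $3g$.

Call a step \emph{bad} if $v$ is stalled or blocked, or if $d(v)>2$. There are at most $g+3g$ steps with $d(v)>2$, and at most $g$ blocked steps. If $v$ is stalled in a phase that contains a step with $d(v)\le2$, then $\varphi$ falls by at least $R$ during that phase. Such phases therefore contain at most $3g$ steps in total. Altogether at most $8g$ steps are bad.

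In every other step $v$ is light, and $p(v)$ either equals $2^{-x}$ or doubles. There are no more doublings than halvings. Thus a lucky survivor is light and has $p(v)=2^{-x}$ in all but at most $16g$ steps.

Now suppose that $v$ has a set $Q$ of $2^x$ lucky surviving neighbors. In a step that is not golden for $v$, fewer than a quarter of the nodes in $Q$ are light with $p$-value $2^{-x}$. So $v$ has at most $\frac43\cdot16g<22g$ non-golden steps. It has at most $g$ golden steps, but the call has at least $24g$ steps, a contradiction.
\end{proof}

\begin{lemma}\label{lem:few}
Let $k=\lceil6n2^{-3z}+3\lambda\rceil$. Whp there are at most $2^{8x+1}k$ unlucky nodes. If $z=\lambda$, then whp there are none.
\end{lemma}
\begin{proof}
Condition on the history before a step that is golden for $v$. Choose a set $Q$ of light neighbors of $v$ with mass in $[1/4,1/2]$. For $u\in Q$, let $E_u$ be the event that $u$ joins $I$ and no other node of $Q$ is marked. If $u$ is dense, then $1-p\ge4^{-p}$ for $p\le1/2$ gives $\Pr[E_u]\ge4^{-8.5}p(u)$. If $u$ is sparse, then \eqref{eq:block} gives $\Pr[E_u]\ge(1/2-2^{-2R})p(u)$. These events are disjoint, so one of them occurs with probability at least $\gamma$. In that case $v$ does not survive. The events depend only on the coins drawn in this step within distance 2 of $v$.

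Let $W$ be a set of nodes at pairwise distance at least 5. Given the history, the above trials for different nodes of $W$ are independent. Consider the process that equals $(1-\gamma)^{-t}$ if $t$ trials have been held for nodes of $W$ and all have failed, and equals 0 once a trial succeeds. It is a supermartingale. Hence all nodes of $W$ survive with more than $g$ golden steps each with probability at most $(1-\gamma)^{g|W|}\le2^{-3z|W|}$.

A node that is blocked in more than $g$ steps experiences the event in \eqref{eq:block} in more than $g/R$ phases. Given the history before a phase, these events are also independent over $W$. Since $J\le g$, this happens to all nodes of $W$ with probability at most $(2^J2^{-2g})^{|W|}\le2^{-3z|W|}$.

For $z=\lambda$, apply both bounds to single nodes. In general, a ball of radius 4 has at most $2^{8x}$ nodes. Among more than $2^{8x+1}k$ unlucky nodes we could thus find a set $W$ as above consisting of $k$ nodes that are unlucky for the same reason. This has probability at most $2\binom nk2^{-3zk}\le2^{1-k}\le2n^{-3}$.
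\end{proof}

\subsection{Implementation in the \Congest{} Model}

So far we have not used the diameter. It enters through the next two lemmas, in which adjacency refers to the whole network $G$.

\begin{lemma}\label{lem:route}
Suppose that every node is the source of at most one word and the destination of at most one word, and that destinations are given by names known to their neighbors. Then all words can be delivered in $O(1)$ rounds.
\end{lemma}
\begin{proof}
Each source sends its word and the destination's name to all its neighbors. Every neighbor adjacent to the destination forwards the word. The word arrives because the diameter is at most two. In the forwarding round, an edge into a node carries only the one word addressed to that node.
\end{proof}

A \emph{machine of size $S$} consists of a \emph{host} node and $S$ of its neighbors, called \emph{ports}. Machines may share hosts but not ports.

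\begin{lemma}\label{lem:machines}
For $2\le S\le n^{1/4}$, one can form and number at least $n/(4S^2)$ machines of size $S$ in $O(1)$ rounds.
\end{lemma}
\begin{proof}
Build a breadth-first tree from the node with the largest identifier. If the root has at least $n/(2S)$ children, it splits them into groups of $S$ and hosts one machine per group. Otherwise each child of the root does so with its own children. In that case at most $n/2+1$ nodes are left outside the groups. Either way there are enough machines. They are numbered by prefix sums on the tree.
\end{proof}

Each port announces its machine number and port number to its neighbors, so that Lemma~\ref{lem:route} can address it.

\begin{lemma}\label{lem:phase}
In an admissible call, each phase can be executed in $O(\log R)$ rounds whp.
\end{lemma}
\begin{proof}
The nodes determine their roles and draw all coins of the phase in advance. The \emph{pool} is the set of dense nodes that have a live coin. Put $S=\Lambda^{8R}$, so that $S^2=2^{64R^2}\le2^{z/625}$. The following statements hold whp.
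\begin{enumerate}
\item[(a)] Every sparse or dense node has at most $\Lambda$ neighbors in the pool. By \eqref{eq:live}, the mean is at most $4^R(2^R+1)\le\Lambda/2$, and Theorem~\ref{thm:chernoff} applies.
\item[(b)] The pool has at most $2n2^{-z/200}\le n/(4S^2)$ nodes, by \eqref{eq:adm}, \eqref{eq:live}, and Theorem~\ref{thm:chernoff}.
\item[(c)] Every node has $O(\sqrt\lambda)$ live coins. By \eqref{eq:live}, it has $j$ of them with probability at most $2^{-xj/2}$.
\end{enumerate}
All $p$-values are powers of two with exponent $O(\lambda)$ in absolute value. So the position of a coin, and how it compares with all these values, can be described by $O(\log\lambda)$ bits. By (c), the live coins of a node fit in one word.

\emph{Sparse nodes.} Every node sends its role, its $p_0$-value, and its live coins to its neighbors. The values of stalled nodes halve in every step. Each sparse node can therefore compute its own marks, beeps, and joining step, and it sends these to its neighbors.

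\emph{Records.} By (b) and Lemma~\ref{lem:machines}, we can number the pool nodes and give each its own machine of size $S$. The \emph{record} of a pool node lists the numbers of its pool neighbors. It also contains the node's $p_0$-value, its live coins, and the initial mass of its stalled neighbors. Finally, for each step, it states whether a sparse neighbor is marked, whether one joins $I$, and how many beeps the sparse neighbors produce, capped at $4K+1$. By (a), a record has at most $2\Lambda$ words. Dense nodes outside the pool never mark, beep, or join. Hence the behavior of a pool node during the phase is determined by the records within distance $2R$ of it in the graph induced by the pool.

\emph{Uploading.} Each sparse or dense node with a pool neighbor offers to help one such neighbor, chosen uniformly at random. A pool node has at least $\Lambda^3$ potential helpers, and by (a) each chooses it with probability at least $1/\Lambda$. Whp it receives at least $2\Lambda$ offers. It hands each word of its record to a different helper, which sends the word to a different port of the node's machine. This is one application of Lemma~\ref{lem:route}.

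\emph{Exponentiation.} Index each walk from a pool node, within the pool, by the list positions that it follows. The node's \emph{table of radius $r$} holds the record at the end of each such walk of length at most $r$. There are at most $\Lambda^{r+1}$ indices, so the table has at most $\Lambda^{r+3}$ words.

Suppose that the machines hold the tables of radius $r$, where $1\le r<2R$. For each walk $\omega$ in its table, a machine sends the whole table to the machine at the end of $\omega$. The $y$th word goes from port $(\omega,y)$ of the sender to port $(\bar\omega,y)$ of the receiver. Here $\bar\omega$ is the index of the reversed walk, which the sender can read from its table. There are enough ports since $\Lambda^{2r+4}\le S$. The receiver and $\bar\omega$ together determine the sender and $\omega$, so every port sends and receives at most one word. By Lemma~\ref{lem:route}, the machines obtain the tables of radius $2r$ in $O(1)$ rounds. The tables of radius 1 are obtained from the records in the same way. For this, each list entry also stores the position of the reverse entry, which adjacent pool nodes exchange before uploading.

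After $O(\log R)$ rounds, each machine knows which coins of its node succeed and when the node joins $I$. It returns this word to the node through one port, and the node passes it to its neighbors. Now every node can compute its own state at the end of the phase.
\end{proof}

\begin{theorem}\label{thm:two}
On graphs of diameter at most two, Algorithm~\ref{alg:mis} computes an MIS in the \Congest{} model in $O(\sqrt{\log n}\,(\log\log n)^2)$ rounds whp.
\end{theorem}
\begin{proof}
Each whp statement above fails with probability $O(n^{-2})$ and is used polylogarithmically many times, so we assume that all of them hold. We show by induction that every call is admissible, and that each iteration of the outer loop starts with all undecided degrees below $2^{2x}$. The latter is true initially.

The first call of an iteration satisfies \eqref{eq:adm} because $z\le100x$. Consider an undecided node that has at least $2^x$ undecided neighbors after a call. It and these neighbors were in $U$ and survived. By Lemma~\ref{lem:lucky}, it is within distance 1 of an unlucky node. If $z=\lambda$, Lemma~\ref{lem:few} shows that there is no such node, which gives the degree bound for the next iteration. If $z<\lambda$, then $z\ge100x$, and the next set $U$ has size at most
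\[
2^{4x}\cdot2^{8x+1}k\le2^{z/8+1}k=O(n2^{-2z}+n^{1/8}\lambda).
\]
For large $n$ this is at most $n2^{-z/100}$. Since $z$ at most doubles, the next call satisfies \eqref{eq:adm}.

A call has $O(\sqrt z)$ phases, so by Lemma~\ref{lem:phase} it takes $O(\sqrt z\log\lambda)$ rounds. Summing over $z$ gives $O(\sqrt\lambda\log\lambda)$ rounds for each of the $O(\log\lambda)$ outer iterations. The remaining graph has degrees below $2^{2\sqrt\lambda}$, and Theorem~\ref{thm:ggr} finishes it in $O(\sqrt\lambda\log\lambda)$ rounds.
\end{proof}

\section{Round Complexity Lower Bounds}\label{sec:lower}

We prove two theorems, both from the same distribution of graphs.

\begin{theorem}\label{thm:ns}
Let $\delta>0$ be a constant. An outcome that is an MIS with probability at least $\delta$ on every $n$-node graph has locality $\Omega(\log n/\log\log n)$. In particular, quantum \Local{} algorithms with this success probability need that many rounds, even with shared entanglement.
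\end{theorem}

\begin{theorem}\label{thm:three}
Let $\delta>0$ be a constant, let $B\ge1$, and let $n/B$ be sufficiently large. Suppose that a quantum algorithm with shared entanglement and $B$ qubits per message computes an MIS with probability at least $\delta$ on every $n$-node graph of diameter at most three. Then it takes $\Omega(\log(n/B)/\log\log(n/B))$ rounds.
\end{theorem}

\subsection{The Lower Bound Graph}

Let $L$ be a sufficiently large integer, and set
\[
b=\lceil6\log L\rceil,\qquad \Sigma=\mathbb F_2^{\,b},\qquad A=|\Sigma|=2^b,\qquad q=8bL^2,\qquad F=2bLq .
\]

\paragraph{The skeleton.}
Erd\H{o}s and Sachs~\cite{ES} showed that for all $d,\ell\ge3$ there is a $d$-regular graph with girth at least $\ell$ and $d^{O(\ell)}$ vertices. Taking a bipartite double cover, we get an $F$-regular bipartite graph with girth greater than $4L$ and $L^{O(L)}$ vertices. Split each left vertex into $q$ vertices of degree $2bL$. This does not decrease the girth.

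The result is the \emph{skeleton}. Its left vertices are \emph{sites} and its right vertices are \emph{junctions}. There are $N=L^{O(L)}$ sites and $N/q$ junctions, and each junction has degree $F$. At each site, label the $2bL$ edges bijectively by the triples $(i,j,c)\in[L]\times[b]\times\{0,1\}$. We call $i$ the \emph{level} of the edge. The labeled skeleton is fixed and may be known to all nodes.

\paragraph{The graph.}
An \emph{address} is a string $a=(a_1,\dots,a_L)\in\Sigma^L$. We put $a_0=0$ and write $a_{<i}=(a_0,\dots,a_{i-1})\in\Sigma^i$. An address $a$ \emph{uses} an edge labeled $(i,j,c)$ if the $j$th bit of $a_i$ is $c$. Thus it uses exactly $bL$ edges at each site.

Every skeleton edge $e$ of level $i$ will carry an \emph{offset} $s_e\in\Sigma^i$, with positions numbered $0,\dots,i-1$. The offsets define a graph $G$ as follows.
\begin{itemize}
\item Each site $u$ contributes the vertex set $V_u=\{u\}\times\Sigma^L$.
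\item For each edge $e=uh$ used by $a$, the vertex $(u,a)$ holds the \emph{key} $(h,\,i,\,a_{<i}+s_e)$, where $i$ is the level of $e$.
\item Two distinct vertices are adjacent if and only if they hold a common key.
\end{itemize}
The graph has $NA^L=L^{O(L)}$ vertices, whose identifiers are fixed in advance.

\paragraph{The distribution.}
Choose the following independently and uniformly at random: a \emph{secret} $\sigma(u)\in\Sigma^L$ for each site $u$, a \emph{mask} $\pi_{h,i}\in\Sigma^i$ for each junction $h$ and level $i$, and a \emph{noise symbol} $\eta_e\in\Sigma$ for each skeleton edge $e$. For an edge $e=uh$ of level $i$, set
\begin{equation}\label{eq:offset}
s_e=\sigma_{<i}(u)+\pi_{h,i}+
\begin{cases}
(0,\dots,0,\eta_e)&\text{if $\sigma(u)$ uses $e$,}\\
(0,\dots,0,0)&\text{otherwise.}
\end{cases}
\end{equation}
The vertices $(u,\sigma(u))$ are \emph{special}. A special vertex is \emph{lonely} if it has no special neighbor. The instance is \emph{typical} if at least $7N/8$ special vertices are lonely.

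\begin{lemma}\label{lem:typical}
The instance is typical with probability at least $1-1/L$.
\end{lemma}
\begin{proof}
By \eqref{eq:offset}, the key that a special vertex obtains from an edge $e$ of level $i$ at junction $h$ is $(h,i,\pi_{h,i}+(0,\dots,0,\eta_e))$. It shares this key with another special vertex only if $\eta_e=\eta_{e'}$ for another edge $e'$ at $h$. So a special vertex fails to be lonely with probability at most $bLF/A$. By Markov's inequality, the instance is atypical with probability at most $8bLF/A\le128b^3L^4/L^6\le1/L$.
\end{proof}

The next lemma shows that a typical instance leaves an MIS very little freedom. The one exception that it allows is needed only for Theorem~\ref{thm:three}.

\begin{lemma}\label{lem:forced}
Let the instance be typical. Let $I$ be an independent set such that every special vertex, with at most one exception, is in $I$ or has a neighbor in $I$. Then $I\cap V_u=\{(u,\sigma(u))\}$ for at least $N/2$ sites $u$.
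\end{lemma}
\begin{proof}
Call the keys $(h,i,\pi_{h,i})$ \emph{main keys}. There are $LN/q$ of them.

We claim that every non-special vertex $(u,a)$ holds a main key. Let $i$ be the first position with $a_i\ne\sigma_i(u)$, and let $j$ be a bit in which these two symbols differ. Let $c$ be the $j$th bit of $a_i$. The edge $e=uh$ labeled $(i,j,c)$ is used by $a$ but not by $\sigma(u)$. Since $a_{<i}=\sigma_{<i}(u)$, equation \eqref{eq:offset} gives $a_{<i}+s_e=\pi_{h,i}$, as claimed.

The holders of a key form a clique, so $I$ contains at most $LN/q$ non-special vertices. Each of them holds $bL$ keys, and each key is held by at most one lonely vertex. Hence at most $bL\cdot LN/q$ lonely vertices have a neighbor in $I$. All other lonely vertices, with at most one exception, are in $I$. Moreover, at most $LN/q$ of the sets $V_u$ contain a non-special vertex of $I$. The number of sites at which the conclusion fails is therefore at most
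\[
\frac N8+1+\frac{(bL+1)LN}{q}\le\frac N8+1+\frac N4\le\frac N2. \qedhere
\]
\end{proof}

We now show that the secrets cannot be learned locally. For a site $u$, let $\view(u)$ be the tuple of offsets on all skeleton edges whose junction is within distance $2L-3$ of $u$.

\begin{lemma}\label{lem:hide}
For every site $u$, the symbol $\sigma_L(u)$ is independent of $\view(u)$.
\end{lemma}
\begin{proof}
By the girth condition, the edges in the view form a tree, which we root at $u$. A site at depth $2(L-1-k)$ is said to have \emph{height} $k$. For a site $w$ in the tree, let $D(w)$ be the tuple of offsets on the edges below $w$. It is a function of $\sigma(w)$ and of the secrets, masks, and noise symbols located strictly below $w$. We prove the following by induction on $k$.
\begin{quote}
If $w$ has height $k$, then the conditional distribution of $D(w)$ given $\sigma(w)$ depends only on $\sigma_1(w),\dots,\sigma_k(w)$.
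\end{quote}
For $w=u$ and $k=L-1$ this implies the lemma, because $\sigma_L(u)$ is independent of the other symbols of $\sigma(u)$.

For $k=0$ the tuple $D(w)$ is empty. Let $k\ge1$. Group the edges at the child junctions of $w$ by junction and level. Different groups, together with the subtrees of their child sites, depend on disjoint sets of random variables apart from $\sigma(w)$. They are therefore conditionally independent given $\sigma(w)$. A group that contains no edge at $w$ does not involve $\sigma(w)$ at all.

It remains to consider the group of a junction $h$ and a level $i$ that consists of an edge $e_0=wh$ and edges $e_1=w_1h,\dots,e_m=w_mh$, where $m\ge0$. Condition on the secrets of $w,w_1,\dots,w_m$, on $\pi_{h,i}$, and on the noise symbols of the group. Then $D(w_1),\dots,D(w_m)$ are independent, and by induction their distributions depend only on $\sigma_{<k}(w_1),\dots,\sigma_{<k}(w_m)$. So it suffices to show that the conditional distribution, given $\sigma(w)$, of
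\[
Z=\bigl(s_{e_0},\dots,s_{e_m},\ \sigma_{<k}(w_1),\dots,\sigma_{<k}(w_m)\bigr)
\]
depends only on $\sigma_1(w),\dots,\sigma_k(w)$.

\emph{Case 1: $i\le k$.} By \eqref{eq:offset}, $Z$ involves $\sigma(w)$ only through $\sigma_{<i}(w)$ and one bit of $\sigma_i(w)$. The claim follows.

\emph{Case 2: $i>k$.} Noise affects only position $i-1\ge k$. Hence positions $0,\dots,k-1$ of the offsets involve $\sigma(w)$ only through $\sigma_{<k}(w)$. To handle the other positions, fix all random variables except positions $k,\dots,i-1$ of the $m+1$ strings
\[
\pi_{h,i},\ \sigma(w_1),\ \dots,\ \sigma(w_m).
\]
These unfixed symbols are independent and uniform, since $k\ge1$. All noise terms in the group are now fixed, because whether a secret uses a level-$i$ edge is determined by its position $i$. For each $t\in\{k,\dots,i-1\}$, write $\mu$ for position $t$ of $\pi_{h,i}$. Up to a fixed shift, position $t$ of the $m+1$ offsets is
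\[
\bigl(\mu,\ \mu+\sigma_t(w_1),\ \dots,\ \mu+\sigma_t(w_m)\bigr),
\]
which is uniform on $\Sigma^{m+1}$, independently for different $t$. Thus positions $k,\dots,i-1$ of the offsets are jointly uniform and independent of $\sigma(w)$ and the rest of $Z$. The claim follows in this case too.
\end{proof}

\subsection{The Non-Signaling Bound}

Given an output set $I$, define the \emph{guess} of a site $u$ as follows. If $I\cap V_u$ is a single vertex $(u,a)$, the guess is $a_L$. Otherwise it is $0$. The guess is \emph{correct} if it equals $\sigma_L(u)$.

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
Choose $L=\Theta(\log n/\log\log n)$ with $NA^L\le n$. Draw $G$ from the above distribution and pad it to $n$ nodes with isolated vertices. Suppose that the outcome has locality $T\le L-2$.

Adjacent vertices of $G$ belong to the same site or to two sites with a common junction. So the vertices within distance $T$ of $V_u$ belong to sites within skeleton distance $2T$ of $u$. Their incident edges are determined by the offsets at junctions within distance $2T+1\le2L-3$ of $u$. Hence, given the instance, the distribution of the guess of $u$ depends only on $\view(u)$. By Lemma~\ref{lem:hide}, each guess is correct with probability exactly $1/A$.

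On the other hand, by Lemma~\ref{lem:typical}, with probability at least $\delta-1/L$ the instance is typical and the output is an MIS. In that event at least half of the guesses are correct, by Lemma~\ref{lem:forced}. Therefore $(\delta-1/L)/2\le1/A$, which is false for large $n$.
\end{proof}

\subsection{Networks of Diameter Three}

We remove the effect of the shortcut edges by replacing their messages with noise, a standard device in communication complexity.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Set $Q=N^2LB$ and $M=3A(2Q+b)$. Draw $M$ independent instances on the same skeleton. For each site $u$, add a \emph{hub} adjacent to all vertices of $V_u$ in all $M$ instances. Join every two hubs by an edge. The network has $N(MA^L+1)=B\cdot L^{O(L)}$ nodes, so we can choose $L=\Theta(\log(n/B)/\log\log(n/B))$ to make this at most $n$. Pad it to $n$ nodes with leaves attached to one fixed hub. Every node is a hub or is adjacent to one, so the diameter is at most three.

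Suppose that the algorithm takes $T\le L-2$ rounds. Each site has one guess in each instance. Let $\rho$ be the expected fraction of the $NM$ guesses that are correct.

\emph{A lower bound on $\rho$.} An MIS of the network contains at most one hub, and that hub is adjacent to one special vertex per instance. So the restriction of the MIS to any typical instance satisfies the hypothesis of Lemma~\ref{lem:forced}. Applying Lemma~\ref{lem:typical} to each instance separately gives $\rho\ge(\delta-1/L)/2$.

\emph{An upper bound on $\rho$.} We may assume that every edge between hubs carries exactly $B$ qubits in each direction in each round. This is at most $Q$ qubits in total. Consider the \emph{noisy execution} in which each of these qubits is acted on, in transit, by an independent and uniformly random Pauli operator. With probability at least $4^{-Q}$, all these operators are the identity. So every event $E$ determined by the instances and the outputs satisfies
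\begin{equation}\label{eq:noise}
\Pr\nolimits_{\mathrm{real}}[E]\le4^Q\Pr\nolimits_{\mathrm{noisy}}[E].
\end{equation}

Applying a uniformly random Pauli operator is the same quantum channel as discarding the qubit and preparing a maximally mixed one. The receiving hub can prepare that qubit itself. Thus the noisy execution has the output distribution of a $T$-round quantum algorithm that sends nothing between hubs.

Regard the hub of $u$, its leaves if any, and the $M$ copies of $V_u$ as one party. The input of this party is determined by the offsets at the junctions adjacent to $u$. In the noisy execution, two parties communicate only if their sites share a junction. Hence the joint distribution of the $M$ guesses of $u$ depends only on the offsets at junctions within distance $2T+1\le2L-3$ of $u$, that is, on $\view(u)$ in the $M$ instances. By Lemma~\ref{lem:hide} and the independence of the instances, the $M$ symbols $\sigma_L(u)$ are jointly uniform and independent of these guesses. So the number $X_u$ of correct guesses of $u$ in the noisy execution is binomial with parameters $M$ and $1/A$. By \eqref{eq:noise} and Theorem~\ref{thm:chernoff},
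\[
\Pr\nolimits_{\mathrm{real}}[X_u\ge2M/A]\le4^Qe^{-M/(3A)}=4^Qe^{-2Q-b}\le1/A .
\]
This holds for every site, so $\rho\le3/A$.

Together the two bounds give $\delta\le1/L+6/A$, which is false when $n/B$ is large.
\end{proof}

The proof limits the bandwidth only on the edges between hubs. All other edges may carry messages of any size.

\section{Conclusion}

We showed that Luby's algorithm is optimal up to a factor $O(\log\log n)$ even among quantum algorithms, and that in the \Congest{} model this is already true at diameter three, though not at diameter two. Several questions remain open.

First, is the correct bound $\Theta(\log n)$? Our construction pays the factor $\log\log n$ twice, in the degree of the skeleton and in the length of a symbol. Second, we prove no lower bound at diameter two. Can an MIS be computed there in $(\log\log n)^{O(1)}$ rounds? Third, what is the non-signaling locality of the 2-ruling set problem studied in~\cite{PPPRR}? Lemma~\ref{lem:forced} uses the fact that a selected vertex covers few special vertices, and this argument does not extend to distance two.

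\appendix
\section{Concentration Bounds}

\begin{theorem}[Chernoff bounds, see~\cite{MU}]\label{thm:chernoff}
Let $X$ be a sum of independent indicator variables and let $\mu>0$. If $\mathbb E[X]\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\mathbb E[X]\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.
\end{theorem}

\end{document}
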